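# Byzantine Vector Consensus with Restricted Asynchronous Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ processes, up to $f$ of them Byzantine, that must approximately agree on a point in the convex hull of the non-faulty inputs in $\mathbf R^d$. In the *restricted asynchronous round structure* of Vaidya and Garg, a process sends only its current vector, and updates it once it has $n-f$ vectors. They showed that $n\ge (d+4)f+1$ suffices, and stated without proof that it is necessary. We ask how far this number can be lowered by *safe* update rules. Such a rule keeps the new vector in the convex hull of the vectors just received, whichever $f$ other senders are discarded. We obtain the following results:

* Every deterministic safe rule needs $n\ge (d+4)f+1-\min(f,\,d-1)$, even if it uses unbounded memory, round numbers and sender identities. The proof is a reduction from set agreement.
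* For $f=1$ this bound is attained. For every $d\ge2$, a safe rule that uses round numbers and sender identities succeeds with $d+4$ processes. Thus $(d+4)f+1$ is not necessary in general.
* Suppose that a process must also allow for discarding its own vector, and that the number of rounds is fixed in advance. Then $(d+4)f+1$ is necessary for all $f$ whenever $d\not\equiv1\pmod 4$, even with randomization. This fails for $f=1$ and $d=5,9,13,\dots$

## 1 Introduction

This paper concerns *approximate Byzantine vector consensus* (BVC) [1, 2]. Processes $p_1,\dots,p_n$ are connected by a complete graph of reliable asynchronous channels. At most $f\ge1$ of them are Byzantine, and each has an input in $[0,1]^d$. We assume $n\ge3f+1$, which is needed even for $d=1$ [3]. For a given $\epsilon\in(0,\frac12)$, three conditions must hold.

* *$\epsilon$-Agreement:* Any two non-faulty decisions differ by at most $\epsilon$ in each coordinate.
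* *Validity:* Every non-faulty decision lies in the convex hull of the non-faulty inputs.
* *Termination:* Each process decides its current state after a number of rounds fixed in advance, as in the algorithms of [1].

**Restricted rounds.** Process $p_i$ holds a state $\mathbf v_i[t]\in\mathbf R^d$, where $\mathbf v_i[0]$ is its input. In round $t$ it sends $\mathbf v_i[t-1]$ to everyone. It collects round-$t$ vectors $\mathbf w_j$ from a set $N$ of $n-f$ processes that includes itself, and applies an *update rule* to obtain $\mathbf v_i[t]$. The adversary chooses $N$, and late messages are ignored.

Some condition on the rule is needed, since an unconstrained real vector can encode any message. Let $\mathcal H$ denote the convex hull, and consider the requirement

$$\mathbf v_i[t]\in\mathcal H(\{\mathbf w_j: p_j\in N\setminus D\}).\tag{1}$$

We distinguish three classes, each contained in the one before it.

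* A **safe rule** satisfies (1) for every $D\subseteq N\setminus\{p_i\}$ with $|D|\le f$. It may depend on $i$, on $t$, on the senders' identities, and on the whole local history.
* A **$\Gamma$-rule** satisfies (1) for every $D\subseteq N$ with $|D|\le f$.
* A **uniform rule** is a deterministic $\Gamma$-rule that depends only on $t$ and on the multiset of the $n-f$ vectors.

Under a safe rule the convex hull of the non-faulty states never grows, so validity holds. Conversely, suppose that a memoryless rule is the same in all rounds and keeps every state valid, as required in [4]. Then (1) is forced for vectors in $[0,1]^d$ and $p_i\notin D$, because the round might be the first and $D$ might be the set of faulty processes.

**Prior work.** Without the restriction on rounds, $(d+2)f+1$ processes are necessary and sufficient [1, 2]. For restricted rounds, Theorem 6 of Vaidya and Garg [1] states that the threshold is $(d+4)f+1$. They sketch sufficiency, using a uniform rule, but give no argument for necessity. We know of no later proof for $d\ge2$.

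For $d=1$, the algorithm for $5f+1$ processes is due to Dolev et al. [5], and Attiya, Flam and Welch [6] proved a matching lower bound for general communication-closed rounds. Work on better update rules, such as [7, 8], has addressed the speed of convergence.

**Contributions.** We prove the following.

* Deterministic safe rules need $n\ge(d+4)f+1-\min(f,d-1)$ (Theorem 2). In a fixed dimension, at most $d-1$ processes can therefore be saved, however large $f$ is.
* For $f=1$ and $d\ge2$, the threshold for deterministic safe rules is exactly $d+4$, one less than stated in [1] (Theorems 2 and 3).
* $\Gamma$-rules need $n\ge(d+4)f+1$ if $d\not\equiv1\pmod4$ (Theorem 4). For $f=1$, their threshold is $d+4$ when $d=5,9,13,\dots$, and $d+5$ in all other dimensions $d\geq 2$ (Theorem 5).
* Uniform rules also need $n\ge(d+4)f+1$ whenever $d\le2f+1$ (Theorem 6).

The lower bounds of [1, 4] exhibit inputs from which processes cannot move at all. In our main constructions processes do move, and the adversary must keep the states from falling into a hyperplane. Once they lie in a hyperplane, the problem has dimension $d-1$ and $(d+3)f+1$ processes suffice.

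### Our Notations

For a multiset $Y$, let $\Gamma(Y)$ be the intersection of the convex hulls of all subsets of $Y$ of size $|Y|-f$. Thus a $\Gamma$-rule picks a point of $\Gamma$ of the received multiset. If $Y'\subseteq Y$, then $\Gamma(Y')\subseteq\Gamma(Y)$. If $|Y|\ge(d+1)f+1$, then $\Gamma(Y)\ne\emptyset$ [1, Lemma 1]. Points of $\mathbf R^d$ are in *general position* if every $d+1$ of them are affinely independent.

## 2 Safe Rules

### 2.1 Necessary Condition for Safe Rules

For $0\le j\le d$, let $\mathbf a_j$ be the vector whose first $j$ coordinates are 1 and whose other coordinates are 0. These points are the vertices of a simplex. Small values of $n$ are handled by the standard argument of [1, 4].

**Lemma 1.** *Let $n\le(d+3)f$. For every safe rule, randomized or not, the adversary can keep two non-faulty states at first coordinates 0 and 1 forever.*

**Proof:** Let $f$ processes be faulty. Give input $\mathbf a_0$ to $2f$ non-faulty processes. Between 1 and $df$ processes remain. Give them inputs among $\mathbf a_1,\dots,\mathbf a_d$, using each at most $f$ times.

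In every round, each non-faulty process misses $f$ other holders of $\mathbf a_0$, and the faulty processes send it its own state. Every vertex except its own then occurs at most $f$ times among its vectors. By (1), its new state lies in the facet opposite each such vertex, so it does not move. $\Box$

For larger $n$ we use the impossibility of set agreement.

**Theorem 1** (Set agreement [9, 10, 11]). *Let $k\ge1$, and consider more than $k$ asynchronous message-passing processes with inputs from a set of $k+1$ values. No deterministic algorithm that tolerates $k$ crashes can ensure that every surviving process decides the input of some process, with at most $k$ distinct values decided.*

**Theorem 2.** *$n\ge(d+4)f+1-\min(f,d-1)$ is necessary for approximate BVC with a deterministic safe rule. For smaller $n$, there is an infinite execution in which two non-faulty states always have first coordinates 0 and 1.*

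**Proof:** By Lemma 1, we may assume that
$$n=(d+3)f+e,\qquad 1\le e\le f-d+1.$$
Divide the processes into a set $F$ of size $f$, a set $Z$ of size $f+e$, and a set $V$ of size $(d+1)f$.

The *label* of a point of $\mathcal H(\{\mathbf a_0,\dots,\mathbf a_d\})$ is the index of its last nonzero coordinate, and the label of $\mathbf a_0$ is 0. The label of a convex combination is the largest label that has positive weight in it. In particular, a convex combination of points with labels other than $j$ never has label $j$.

The proof has three parts.

**Part I: An auxiliary system.** This system contains only the processes in $V$, with inputs among $\mathbf a_1,\dots,\mathbf a_d$. In each round, $p_i\in V$ collects the states of $df+e$ members of $V$, including its own. It adds two kinds of fictitious messages:

* $\mathbf a_0$ from each of $f$ fixed members of $Z$;
* its own state from each member of $F$.

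It now has $(d+2)f+e=n-f$ vectors, and it applies the given rule. On a history that cannot occur in the real system, let it keep its state, which also satisfies (1).

Call a label *alive* if at least $f+1$ members of $V$ hold it.

* *Observation 1:* All states stay in $\mathcal H(\{\mathbf a_1,\dots,\mathbf a_d\})$. This follows from (1), with $D$ equal to the $f$ members of $Z$. Hence every state has first coordinate 1 and a label in $\{1,\dots,d\}$.
* *Observation 2:* A label $j\geq 1$ that is not alive never becomes alive. Indeed, a process that does not hold label $j$ has at most $f$ vectors with that label. By (1), with $D$ equal to their senders, it does not acquire label $j$.

**Part II: All labels can be kept alive.** We claim that for every $T$, some inputs and some schedule leave all $d$ labels alive after $T$ rounds. For $d=1$ this is immediate.

Let $d\ge2$, and suppose that the claim fails for some $T$. We construct a set agreement algorithm for $V$ with inputs in $\{1,\dots,d\}$. A process with input $j$ starts from $\mathbf a_j$ and runs $T$ auxiliary rounds. It then sends out its final state and collects $df+e$ final states. Since $df+e>df$, some label occurs at least $f+1$ times among them. The process decides the least such label.

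This algorithm tolerates $|V|-(df+e)=f-e\ge d-1$ crashes. A run with crashes can be completed to a full $T$-round schedule by letting the crashed processes resume after the others have decided. Every decided label is alive at the end of that schedule, so at most $d-1$ labels are decided. By Observation 2, each of them was alive initially, and is therefore an input. This contradicts Theorem 1 with $k=d-1$, and proves the claim.

By Observation 2, the schedule in the claim keeps all labels alive in all earlier rounds as well. There are finitely many input assignments, and finitely many choices of senders in each round. König's lemma now gives an infinite auxiliary execution in which all labels are always alive.

**Part III: The real execution.** Let $F$ be faulty, and give input $\mathbf a_0$ to the members of $Z$. Faulty processes always send each recipient its own state. As long as the members of $Z$ remain at $\mathbf a_0$, the adversary can deliver to $V$ exactly the messages of the execution from Part II.

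In each round, let a member of $Z$ hear from all of $Z$, all of $F$, and exactly $f$ holders of each label $1,\dots,d$. These holders exist because all labels are alive, and the total is $(f+e)+f+df=n-f$. By (1), its new state has none of the labels $1,\dots,d$, so it is again $\mathbf a_0$.

By induction, the members of $Z$ keep first coordinate 0 forever, while the members of $V$ keep first coordinate 1. $\Box$

### 2.2 Sufficient Condition for One Fault

We now show that Theorem 2 is tight for $f=1$. Throughout the rest of the paper, $m=d+3$. In this subsection $d\ge2$. We use Radon points and Gale vectors, for which [12] is a general reference.

If $\lambda$ is a nonzero affine dependency among points $\mathbf x_j$, then $\sum_j|\lambda_j|\mathbf x_j/\sum_j|\lambda_j|$ is a *Radon point*. It lies in the convex hull of the points with $\lambda_j>0$, and also in the convex hull of those with $\lambda_j<0$. Hence it belongs to $\Gamma$ when $f=1$.

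---

**Approximate BVC algorithm** for $f=1$ and $n=d+4$:

---

There is one phase for each process $p$. In that phase, let $Q$ be the set of the $m$ processes other than $p$. In every round, $p_i$ selects $d+2$ members of $Q$ from which it has heard, and lets $A_i$ be the multiset of their vectors. The phase has three steps.

1. *(One round.)* The lowest-numbered process $p_i\in Q$ moves to a Radon point of $A_i$. All other processes keep their states.
2. *(Three rounds.)* Every process $p_i$ moves to a Radon point of $A_i$.
3. *($\lceil\log_2(1/\epsilon)\rceil$ rounds for each coordinate $l$.)* Every process $p_i$ moves to a point of $\Gamma(A_i)$ whose $l$-th coordinate is the midpoint of the range of that coordinate on $\Gamma(A_i)$.

All choices are deterministic. The decision is the state after the last phase.

---

Trying each possible set of faulty processes in turn is an idea used in [13], and Step 3 follows [2]. The purpose of Steps 1 and 2 is to bring all non-faulty states exactly into one hyperplane.

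A *lift* of $\mathbf x\in\mathbf R^d$ is a positive multiple of $(\mathbf x,1)$. Suppose that $\mathbf x_1,\dots,\mathbf x_m$ affinely span $\mathbf R^d$, and fix lifts $X_1,\dots,X_m$. Their linear relations form a two-dimensional space. So there are *Gale vectors* $g_1,\dots,g_m\in\mathbf R^2$ such that the relations are exactly the lists $(\langle b,g_j\rangle)_j$ with $b\in\mathbf R^2$. Three facts follow by linear algebra.

* A list $(\phi_j)$ is the list of values of a linear functional on the $X_j$ if and only if $\sum_j\phi_jg_j=0$.
* The points are in general position if and only if the $g_j$ are pairwise linearly independent.
* If $g_k\ne0$, the only relation that omits $X_k$ is $(\det(g_k,g_j))_j$, up to scale. The points other than $\mathbf x_k$ then have a unique Radon point $\mathbf r_k$, with lift

$$R_k=\sum_{j=1}^m|\det(g_k,g_j)|\,X_j.\tag{2}$$

For points in general position, write $g_j=s_ju_j$ with $s_j=\pm1$. Choose the signs and the numbering so that $u_1,\dots,u_m$ lie in an open half-plane in counterclockwise order. Extend these sequences to all integers by
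$$u_{j+m}=-u_j,\qquad s_{j+m}=-s_j,\qquad g_{j+m}=g_j.$$
Then $\det(u_k,u_j)>0$ for $k<j<k+m$. The relation omitting $X_k$ therefore has signs $s_{k+1},\dots,s_{k+m-1}$.

Call the points *balanced* if they are in general position and every four consecutive signs sum to zero.

**Lemma 2.** *If $\mathbf x_1,\dots,\mathbf x_m$ are in general position but not balanced, then $\mathbf r_1,\dots,\mathbf r_m$ are not in general position.*

**Proof:** Among some four consecutive indices $a,\dots,a+3$, three have the same sign. Choose a nonzero list $\phi$ supported on these three, with $\sum_j\phi_ju_j=0$. Then $\sum_j\phi_jg_j=0$ too, so $\phi$ comes from a nonzero linear functional.

Let $a+3-m\le k\le a$. Then $\det(u_k,u_j)\ge0$ for each of the three indices $j$. By (2), the value of the functional on $R_k$ is $\det(u_k,\sum_j\phi_ju_j)=0$. There are $m-2=d+1$ such values of $k$, so $d+1$ of the Radon points lie in a hyperplane. $\Box$

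**Lemma 3.** *Suppose that all members of $Q$ are non-faulty, and that their states are not balanced when Step 2 begins. Then all non-faulty states lie in one hyperplane when Step 2 ends.*

**Proof:** Consider the states $\mathbf x_1,\dots,\mathbf x_m$ of $Q$ at the start of any of the three rounds. If they lie in a hyperplane, so do all the new states. If they span $\mathbf R^d$ and some $g_k=0$, then no dependency involves $\mathbf x_k$. In that case the other points lie in a hyperplane, which contains all the new states. Since the non-faulty hull never grows, we are done in either case.

We may thus assume that in each of the three rounds all $g_k$ are nonzero, so that every non-faulty process moves to one of $\mathbf r_1,\dots,\mathbf r_m$.

* *Observation 1:* If the states of $Q$ are in general position but not balanced, then their new states are not in general position. Either two members of $Q$ move to the same $\mathbf r_k$, or all $m$ Radon points are used and Lemma 2 applies.
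* *Observation 2:* If the states of $Q$ are not in general position, then two of their new states coincide. Indeed, some nonzero dependency omits two indices $k$ and $l$, so $\mathbf r_k=\mathbf r_l$. The $m$ processes have at most $m-1$ destinations.
* *Observation 3:* If $\mathbf x_1=\mathbf x_2$, then $\mathbf r_1=\mathbf r_2$, and $\mathbf r_k=\mathbf x_1$ for all $k\ge3$. The new non-faulty states take at most two values.

After the first round, the states of $Q$ are not in general position. After the second, two of them coincide. After the third, all non-faulty states lie on a line, and hence in a hyperplane because $d\ge2$. $\Box$

**Theorem 3.** *For $f=1$ and $d\ge2$, $n=d+4$ is sufficient for approximate BVC with a deterministic safe rule. The rule uses round numbers and process identities, and remembers no vector except the current state.*

**Proof:** In every round a process either keeps its state or moves into $\Gamma(A_i)$. So the rule is safe, and the non-faulty hull never grows. It is therefore enough to show that one phase achieves $\epsilon$-agreement. Take a phase in which $Q$ contains no faulty process.

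After Step 1, the state of the process that moved lies in the convex hull of at most $d+1$ other states of $Q$. These are the states on a side of its Radon partition to which it did not belong. If the states of $Q$ are now in general position, then some relation omitting one point has a single coefficient of one sign. Its $m-1\ge4$ signs are consecutive terms of $(s_j)$, and any four consecutive ones among them have a nonzero sum. So in every case the states are not balanced.

By Lemma 3, all non-faulty states lie in a hyperplane throughout Step 3. In each round of that step, any two non-faulty processes $p_i,p_j$ select at least $d+1$ common members of $Q$. The states of these members are affinely dependent, so they have a Radon point. This point lies in $\Gamma(A_i)\cap\Gamma(A_j)$.

The ranges $[\alpha,\beta]$ and $[\alpha',\beta']$ of coordinate $l$ on these two sets thus intersect, and both lie within the non-faulty range. Since $\alpha'\le\beta$,
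$$\frac{\alpha'+\beta'}2-\frac{\alpha+\beta}2\le\frac{\beta'-\alpha}2.$$
The same holds with $i$ and $j$ exchanged. Each round therefore shrinks the non-faulty range of coordinate $l$ by at least half, and Step 3 achieves $\epsilon$-agreement. $\Box$

The halving argument also gives the sufficiency of $n\ge(d+4)f+1$ shown in [1], with a uniform rule. In that case any two non-faulty processes receive at least $n-3f\ge(d+1)f+1$ common non-faulty states, so their sets $\Gamma$ always intersect.

## 3 $\Gamma$-Rules

Step 1 above lets a process keep its state, which a $\Gamma$-rule cannot always do. Against a $\Gamma$-rule, the adversary can force every process to a Radon point. The outcome then depends on whether balanced configurations exist, and this is determined by $d$ modulo 4.

### 3.1 Necessary Condition for $\Gamma$-Rules

For $d=2$, the execution below repeatedly replaces a convex pentagon by the pentagon cut out by its diagonals. This is the pentagram map [14], and Clebsch [15] knew that the two pentagons are projectively equivalent. We need an analogue in higher dimensions, together with inputs for which the shrinking is arbitrarily slow.

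**Lemma 4.** *Let $Y$ consist of $d+2$ points in general position. The only point that lies in $\mathcal H(Y\setminus\{\mathbf y\})$ for every $\mathbf y\in Y$ is the Radon point of $Y$.*

**Proof:** The Radon point has this property. Let $\mathbf x$ be any point that has it, and let $\lambda$ be the affine dependency of $Y$. All entries of $\lambda$ are nonzero.

The weights expressing $\mathbf x$ as a convex combination of $Y$ form a segment $\{\mu+\theta\lambda:\theta_0\le\theta\le\theta_1\}$. By assumption, each weight vanishes somewhere on this segment. A weight with $\lambda_j>0$ can vanish only at $\theta_0$, and one with $\lambda_j<0$ only at $\theta_1$. So $\mathbf x$ lies in the convex hulls of both sides of the Radon partition. As $\lambda$ is unique up to scale, $\mathbf x$ is the Radon point. $\Box$

**Theorem 4.** *If $d\not\equiv1\pmod4$, then $n\ge(d+4)f+1$ is necessary for approximate BVC with a $\Gamma$-rule, randomized or not. For smaller $n$ and every $T$, there are inputs for which the adversary can force two non-faulty states to differ by more than $\frac12$ in the first coordinate after $T$ rounds.*

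**Proof:** By Lemma 1, we may assume that $(d+3)f<n\le(d+4)f$. Let $f$ processes be faulty, and divide the others into $m$ non-empty groups of size at most $f$.

**Part I: Forcing Radon points.** Suppose that the groups hold points $\mathbf x_1,\dots,\mathbf x_m$ in general position. Read indices modulo $m$. Let each holder of $\mathbf x_{k+1}$ miss $f$ other non-faulty processes, including all holders of $\mathbf x_k$. Let the faulty processes send it $\mathbf r_k$.

For each $l\ne k$, apply (1) with $D$ equal to the senders in the group holding $\mathbf x_l$. The set $\mathcal H(\{\mathbf x_j:j\ne k,l\})$ contains $\mathbf r_k$, so it contains all the remaining vectors, and hence the new state. By Lemma 4, the new state is $\mathbf r_k$. After the round, the groups hold $\mathbf r_1,\dots,\mathbf r_m$.

**Part II: Configurations that reproduce themselves.** Fix a small $\delta>0$, and put
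$$(z_1,\dots,z_m)=(2-\delta,\ 2,\ 3,\ \dots,\ m-1,\ m-1+\delta),\qquad u_j=(1,z_j).$$
Extend by $u_{j+m}=-u_j$, and write $[k,l]=\det(u_k,u_l)$. Since $m\ge5$ is not divisible by 4, one of two cases applies. In each we define signs $s_j$, a permutation $\pi$, and positive numbers $c_k$.

* *$m$ is odd.* The signs $s_1,s_2,\dots$ repeat the pattern $+,-$. The permutation $\pi$ is the identity, and $c_k=\dfrac{[k-1,k+1]}{[k-1,k]\,[k,k+1]}$.
* *$m\equiv2\pmod4$.* The signs repeat the pattern $+,-,-,+$. The permutation $\pi$ exchanges $2i-1$ and $2i$ for every $i$, and $c_k=1/|z_k-z_{\pi(k)}|$.

In both cases $s_{j+m}=-s_j$, $s_1\ne s_2$ and $s_{m-1}\ne s_m$. Let $g_j=s_ju_j$, and define the $m\times m$ matrix
$$M_{kj}=c_k\,|z_{\pi(k)}-z_j|.$$
Appendix A shows that $M$ is invertible and that

$$\sum_{k=1}^m g_kM_{kj}=\sigma g_j\quad\text{for all }j,\tag{3}$$

where $\sigma=-1$ in the first case and $\sigma=1$ in the second.

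Let $X$ be a matrix whose rows are lifts with Gale vectors $g_1,\dots,g_m$. These Gale vectors are pairwise independent, so the points are in general position. By (2), row $k$ of $MX$ is a lift of $\mathbf r_{\pi(k)}$.

A row vector $\lambda$ is a relation among the rows of $MX$ exactly when $\lambda M$ is a relation among the rows of $X$. By (3) and the invertibility of $M$, the two spaces of relations are equal. Hence $MX$ has the same Gale vectors as $X$. Part I can therefore be repeated indefinitely, and after $t$ rounds the states have lifts $M^tX$.

**Part III: Slow inputs.** Let $L=\{\phi\in\mathbf R^m:\sum_j\phi_jg_j=0\}$. This space has dimension $d+1$.

For each $1<j<m$, fix indices $1\le i<j<k\le m$ with $s_i=s_k=-s_j$. They exist because $s_1\ne s_2$ and $s_{m-1}\ne s_m$. Write $z_j=\theta z_i+(1-\theta)z_k$. Let $q^j$ have entries $\theta,1,1-\theta$ in positions $i,j,k$, and zeros elsewhere. Then $q^j\in L$. Define
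$$\xi=q^{m-1},\qquad \phi=q^2+q^{m-1}+\delta\sum_{j=3}^{m-2}q^j.$$
All entries of $\phi$ are positive, and $0\le\xi\le\phi$ entrywise. The two vectors are independent, since $\xi$ is nonzero and has a zero entry.

Let the columns of $X$ be a basis of $L$ that begins with $\xi$ and ends with $\phi$. Choose the other columns close to $\phi/2$, so that they too lie between $0$ and $\phi$. The rows of $X$ are then lifts of points in $[0,1]^d$, with Gale vectors $g_j$. These points are the inputs. After $t$ rounds, the first coordinates of the states are
$$(M^t\xi)_j\,/\,(M^t\phi)_j,\qquad 1\le j\le m.\tag{4}$$

Now fix $t$ and let $\delta\to0$. Put $\alpha=(1,1,0,\dots,0)$ and $\beta=(0,\dots,0,1,1)$. Then $\xi\to\beta$ and $\phi\to\alpha+\beta$. Also, $\delta c_k\to1$ for $k\in\{1,2,m-1,m\}$, and $\delta c_k\to0$ for all other $k$. So $\delta M$ converges to a matrix $M_0$ with
$$M_0\alpha=2d\,\beta,\qquad M_0\beta=2d\,\alpha.$$
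It follows that $(\delta M)^t\phi\to(2d)^t(\alpha+\beta)$, while $(\delta M)^t\xi$ tends to $(2d)^t\alpha$ or $(2d)^t\beta$.

Of the ratios (4) for $j=1$ and $j=m$, one therefore tends to 0 and the other to 1. Taking $t=T$ and $\delta$ small enough proves the theorem. $\Box$

### 3.2 Sufficient Condition for $\Gamma$-Rules

The congruence in Theorem 4 cannot be dropped.

**Theorem 5.** *Let $f=1$ and $d\ge2$. The least $n$ for which a $\Gamma$-rule achieves approximate BVC is $d+4$ if $d\equiv1\pmod4$, and $d+5$ otherwise.*

**Proof:** Necessity follows from Lemma 1 and Theorem 4. The sufficiency of $d+5$ was noted after Theorem 3.

Let $d\equiv1\pmod4$, so that 4 divides $m$. The signs of a balanced configuration satisfy $s_{j+4}=s_j$, and hence $s_{j+m}=s_j$. This contradicts $s_{j+m}=-s_j$, so no balanced configuration exists. The proof of Theorem 3 therefore remains correct when Step 1 is deleted from the algorithm. What remains is a $\Gamma$-rule. $\Box$

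## 4 Uniform Rules

For uniform rules and large $f$, the loss of $d-1$ processes in Theorem 2 can be avoided. The faulty processes can supply the uncertainty that message delays supplied there.

**Theorem 6.** *If $d\le2f+1$, then $n\ge(d+4)f+1$ is necessary for approximate BVC with a uniform rule. For smaller $n$, there is an infinite execution in which two non-faulty states always have first coordinates 0 and 1.*

**Proof:** By Lemma 1, we may assume that $n=(d+3)f+e$ with $1\le e\le f$. Write $d+1=k_0+k_1$ with $1\le k_0,k_1\le f+1$. Let $f$ processes be faulty. Divide the others into two *sides*, of sizes $k_0f+e$ and $k_1f+f$.

We first construct, for every round, $d+1$ affinely independent points, of which $k_c$ belong to side $c$ and have first coordinate $c$. For the first round, take any such points in $[0,1]^d$.

Given the points for a round, let $\mathbf x_1,\dots,\mathbf x_k$ be those of one side. For each nonnegative integer vector $y$ with $\sum_j y_j=f+e$, let $W(y)$ contain $f+y_j$ copies of each $\mathbf x_j$, and $f$ copies of each point of the other side. Then $|W(y)|=n-f$. By (1), the rule maps $W(y)$ into $\mathcal H(\{\mathbf x_j:y_j>0\})$. Color $y$ with the largest $j$ for which $\mathbf x_j$ has positive weight in this output.

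The vectors $y$ are the vertices of the standard (Freudenthal) triangulation of a $(k-1)$-simplex, in which each coordinate varies by at most one on each cell. By Sperner's lemma, some cell $y^1,\dots,y^k$ has all $k$ colors. Its $k$ outputs are affinely independent, because their weights form a triangular matrix with positive diagonal. They span the same affine subspace as $\mathbf x_1,\dots,\mathbf x_k$, and we take them as this side's points for the next round.

The coordinatewise minimum of $y^1,\dots,y^k$ has sum at least $f+e-(k-1)\ge e$. Choose a nonnegative integer vector $b$ with sum $e$ that lies below this minimum.

It remains to realize these points in an execution. Suppose that on both sides, every process holds one of the side's points, and each $\mathbf x_j$ has at least $f+b_j$ holders. Then any process can be shown any of its side's multisets $W(y^i)$. It hears $f+b_j$ holders of each $\mathbf x_j$, itself included, and $f$ holders of each point of the other side. The faulty processes supply the remaining $f$ copies, given by $y^i-b$.

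The adversary can thus distribute each side arbitrarily among its next points. A side with $k$ points has at least $kf+e$ processes, so the supposition can be made true initially and restored after every round. $\Box$

## 5 Summary

For deterministic safe rules, the bound $(d+4)f+1$ of [1] can be lowered by at most $\min(f,d-1)$. For one fault it can be lowered by exactly that amount. It cannot be lowered at all for $\Gamma$-rules with a fixed number of rounds when $d\not\equiv1\pmod4$, or for uniform rules when $d\le2f+1$.

When $f\ge2$ and $d\ge2$, we do not know whether any of the saving permitted by Theorem 2 can be achieved. The threshold for uniform rules also remains open when $d\equiv1\pmod4$ and $d>2f+1$.

## Appendix

### A Proof of (3) and Invertibility of $M$

Fix $j$, and consider an index $k$ with $j\le k<j+m$ and $s_{k+1}=-s_k$. Both $[j,k]$ and $[j,k+1]$ are nonnegative. By Cramer's rule,
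$$\frac{g_{k+1}[j,k]+g_k[j,k+1]}{[k,k+1]}
=s_k\,\frac{u_k[j,k+1]-u_{k+1}[j,k]}{[k,k+1]}=s_ku_j.$$
The sum of $s_k$ over all such $k$ is
$$\sum_{k=j}^{j+m-1}\frac{s_k-s_{k+1}}2=\frac{s_j-s_{j+m}}2=s_j.$$
Add the identities above and collect terms with indices modulo $m$. Since $|[j,k]|=|z_k-z_j|$ for $1\le j,k\le m$, we obtain

$$\sum_{k=1}^m g'_k\,|z_k-z_j|=g_j,\qquad\text{where}\quad g'_k=\sum_{\substack{l=k\pm1\\ s_l\ne s_k}}\frac{g_l}{|[k,l]|}.\tag{5}$$

If $m$ is odd, both neighbors of $k$ contribute to $g'_k$. The identity
$$[k,k+1]\,u_{k-1}+[k-1,k]\,u_{k+1}=[k-1,k+1]\,u_k$$
gives $g'_k=-c_kg_k$. So (5) is (3) with $\sigma=-1$.

If $m\equiv2\pmod4$, only the neighbor $\pi(k)$ contributes, so $g'_k=c_kg_{\pi(k)}$. Replace $k$ by $\pi(k)$ in (5) and use $c_{\pi(k)}=c_k$. This gives (3) with $\sigma=1$.

Finally, $M$ is obtained from the matrix $(|z_k-z_j|)$ by permuting its rows and scaling them by positive numbers. To see that this matrix is invertible, suppose that $h(z)=\sum_j\mu_j|z-z_j|$ vanishes at every $z_k$. Since $h$ is affine between consecutive $z_k$, it vanishes on all of $[z_1,z_m]$. Its slope jumps by $2\mu_j$ at $z_j$, so $\mu_j=0$ for $1<j<m$. Then $h(z_1)=h(z_m)=0$ gives $\mu_m=\mu_1=0$. $\Box$
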